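# The Variable Bandwidth Mean Shift Need Not Converge in Dimension Three or Higher

Claude

*Autonomous unpublished manuscript*

## Abstract

The main result of Comaniciu, Ramesh and Meer on the variable bandwidth mean shift states that the iterates converge whenever the kernel profile is convex and decreasing. Its proof has a known gap. We show that the statement itself is false, so that no proof of it at full strength exists. In every dimension $d\ge3$ there are thirteen data points with equal bandwidths, a compactly supported $C^\infty$ convex nonincreasing profile, and a starting point for which the iterates accumulate on a whole circular arc. We also give short proofs of what remains true. For a convex nonincreasing profile with finite slope at zero and finitely many kinks, and a starting point of positive density, the density values always converge. The iterates converge if, in addition, $d=1$ or the profile is piecewise analytic. The case of general profiles in the plane is left open.

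## 1 Motivation for Revisiting Convergence

Mean shift clustering labels a point by the limit of the iteration started there, so the existence of that limit is a basic question. We first recall the convergence claim and the gap in its proof, and then review the cases in which it has been established.

### 1.1 The Convergence Claim

Section 2.2 and the Appendix of [6] assert the following.

> **Claim.** If the profile is convex and monotonically decreasing, then both the mean shift iterates $\mathbf y_j$ and the density values $f(\mathbf y_j)$ converge.

The fixed bandwidth version appears in [5]. The argument in [6] shows that $\|\mathbf y_{j+1}-\mathbf y_j\|\to0$ and infers that $\{\mathbf y_j\}$ is a Cauchy sequence. This inference is invalid.

We do not give a simpler proof of the Claim, because its assertion about the iterates is false (Theorem 3). The assertion about the density values is correct. Theorems 1 and 2 prove it and recover convergence of the iterates under additional hypotheses. Section 4 gives a short proof of the separate scale selection theorem of [6].

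### 1.2 Partial Results and Related Examples

Li, Hu and Wu [9] pointed out the gap and proved convergence when there are finitely many stationary points. Aliyari Ghassabeh [2] treated the line, with $k$ and $-k'$ strictly decreasing. The Epanechnikov iteration stops after finitely many steps [8]. Yamasaki and Tanaka used the Łojasiewicz inequality to cover analytic kernels [14], and then subanalytic kernels with Lipschitz gradient [15]. The general question was still described as open in 2026 [13].

Bounded gradient trajectories of smooth functions can fail to converge [1, 12], and so can discrete descent methods [3, 4]. These examples do not decide the Claim, since their objective functions are designed freely. A kernel density estimate is a finite sum of translates and dilates of one radial function, whose profile must here be convex. We borrow two ideas from this literature: an orbit that approaches a circle of stationary points, and the fitting of the objective to a prescribed orbit. What is new, to our knowledge, is their realization by a kernel density estimate.

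## 2 Variable Bandwidth Mean Shift

### 2.1 Definitions

Let $\mathbf x_1,\dots,\mathbf x_n\in R^d$ be data points with bandwidths $h_i>0$. Throughout, the profile $k:[0,\infty)\to[0,\infty)$ is convex, nonincreasing, and tends to zero at infinity. It has finite slope at zero and is differentiable except at finitely many points, called *kinks*. We put $g=-k'$, using either one-sided derivative at a kink. Thus $g$ is nonnegative, nonincreasing, and continuous away from the kinks.

Omitting a constant factor, the density estimate is

$$f(\mathbf y)=\sum_i h_i^{-d}\,k(t_i(\mathbf y)),\qquad t_i(\mathbf y)=\frac{\|\mathbf y-\mathbf x_i\|^2}{h_i^2}. \tag{1}$$

The point $\mathbf x_i$ receives the weight $a_i(\mathbf y)=h_i^{-d-2}g(t_i(\mathbf y))$. The iteration is $\mathbf y_{j+1}=T(\mathbf y_j)$, where

$$T=\frac{\mathbf N}{Q},\qquad \mathbf N=\sum_i a_i\mathbf x_i,\qquad Q=\sum_i a_i. \tag{2}$$

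Wherever $Q>0$ and no $t_i$ is at a kink,

$$\nabla f(\mathbf y)=2Q(\mathbf y)\,\big(T(\mathbf y)-\mathbf y\big). \tag{3}$$

### 2.2 Properties That Remain Valid

**Theorem 1** *Let $k$ be as in Section 2.1 and let $f(\mathbf y_1)>0$.*

*(a) The iterates are well defined, $f(\mathbf y_j)$ is nondecreasing and convergent, and $\sum_j\|\mathbf y_{j+1}-\mathbf y_j\|^2<\infty$.*

*(b) The set $\Omega$ of accumulation points of $\{\mathbf y_j\}$ is nonempty, compact and connected. If $k$ has no kinks, $\Omega$ consists of stationary points of $f$.*

*(c) The iterates converge if $d=1$. They also converge if $k$ has no kinks and the stationary points of positive density form a totally disconnected set, for example a finite one.*

Call $k$ *piecewise analytic* if $[0,\infty)$ can be cut into finitely many closed intervals, on each of which $k$ agrees with a function that is real analytic on a neighborhood of that interval. The normal, Epanechnikov, biweight and triweight profiles are of this type.

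**Theorem 2** *If, in the setting of Theorem 1, $k$ is piecewise analytic, then $\sum_j\|\mathbf y_{j+1}-\mathbf y_j\|<\infty$. In particular, the iterates converge in every dimension.*

Both proofs are in the Appendix, and both follow known lines. Theorem 1 combines the ascent inequality of [5, 6, 7] with Ostrowski's connectedness argument [11], and extends the results of [2, 9]. Theorem 2 uses the method of [1, 14, 15]. Our only change is to apply the classical Łojasiewicz inequality to each analytic piece separately. This avoids subanalytic geometry and allows kinks.

## 3 A Nonconvergent Mean Shift Sequence

### 3.1 Motivation

Near a point whose distances to the data are all different, each weight $a_i$ reads a separate part of the function $g$. The weights can therefore be perturbed independently, although there is only one profile.

We first choose $g$ so that every point of a small ball is fixed by $T$. A polynomial perturbation then turns the iterates about the third coordinate axis, in one direction outside a certain sphere and in the other direction inside it. Finally, two data points on the axis steer the iterates back and forth across this sphere. The distances to these two points vary monotonically along the orbit, so their weights can be prescribed without conflict.

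**Theorem 3** *For every $d\ge3$ there exist thirteen distinct data points in $R^d$, a compactly supported $C^\infty$ convex nonincreasing profile $k$, and a point $\mathbf y_1$ with $f(\mathbf y_1)>0$, such that the mean shift sequence with all $h_i=1$ has a nondegenerate circular arc as its set of accumulation points.*

The proof occupies Sections 3.2–3.5. It is enough to take $d=3$, since the iteration preserves any subspace containing the data. The normalization of the kernel is irrelevant, since scaling $k$ by a positive constant does not change $T$.

Call $g\in C^\infty[0,\infty)$ *admissible* if $g'<0$ on $[0,4)$ and $g=0$ on $[4,\infty)$. For such a $g$, the profile $k(t)=\int_t^\infty g$ has the required properties and is positive on $[0,4)$. An admissible function stays admissible when we add a smooth function that is supported in $[1,7/2]$ and has a sufficiently small derivative.

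### 3.2 A Ball of Fixed Points

Write $\mathbf y=(u,v,z)$ and $\rho=\|\mathbf y\|^2$. The data points are

$$\mathbf 0,\qquad \pm R\,\mathbf e_l\qquad (R=\sqrt2,\sqrt3;\ \ l=1,2,3),$$

where $\mathbf e_1,\mathbf e_2,\mathbf e_3$ is the standard basis. Choose an admissible $g_0$ with

$$g_0(t)=26-44t-12t^2\ \text{ on }[0,\tfrac14],\qquad g_0(t)=(4-t)^2\ \text{ on }[1,\tfrac72]. \tag{4}$$

This is possible because both pieces have negative derivative, and $g_0(\frac14)=\frac{57}4>9=g_0(1)$.

Let $\|\mathbf y\|<1/10$. The origin uses the first formula in (4), and the other twelve points use the second. Put $\beta=4-R^2-\rho$, and let $\xi$ be the $l$-th coordinate of $\mathbf y$. The pair $\pm R\mathbf e_l$ has weights $(\beta\pm2R\xi)^2$. It therefore contributes $8R^2\beta\xi\,\mathbf e_l$ to $\mathbf N$ and $2\beta^2+8R^2\xi^2$ to $Q$.

Summing over the six pairs gives $(56-40\rho)\mathbf y$ and $30+4\rho+12\rho^2$, respectively. After adding the weight of the origin we obtain

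$$\mathbf N_0=A(\rho)\,\mathbf y,\qquad Q_0=A(\rho),\qquad\text{where } A(\rho)=56-40\rho. \tag{5}$$

Now set $\mathbf y_*=(1,2,3)/100$, $\rho_*=\|\mathbf y_*\|^2$ and $z_*=3/100$. The thirteen numbers $t_i(\mathbf y_*)$ are $\rho_*$ and $\rho_*+R^2\mp2Rl/100$, and they are distinct. Choose disjoint closed intervals $I_i$ centered at them, with the twelve that belong to nonzero data points inside $(1,7/2)$. Choose an open ball $U\subset\{\|\mathbf y\|<1/10\}$ about $\mathbf y_*$ such that each $t_i(U)$ lies in the middle half of $I_i$.

On $U$, a change of $g$ supported in $I_i$ affects the weight $a_i$ and no other.

### 3.3 A Rotation of Variable Sign

Put $w=\rho-\rho_*$, $c_{\sqrt2}=-9$ and $c_{\sqrt3}=4$. For each of the four points $\mathbf x_i=\pm R\mathbf e_2$, add to $g_0$ the function

$$\varepsilon\,c_R\,\chi_i(t)\,(t-R^2-\rho_*)^4,$$

where $\chi_i$ is smooth, is supported in $I_i$, and equals one on its middle half. The result $g_1$ is admissible for all small $\varepsilon>0$.

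On $U$, the weights of $\pm R\mathbf e_2$ change by $\varepsilon c_R(w\mp2Rv)^4$. This pair therefore adds

$$-\varepsilon c_R\,(16R^2w^3v+64R^4wv^3)\,\mathbf e_2\ \text{ to }\mathbf N,\qquad \varepsilon c_R\,(2w^4+48R^2w^2v^2+32R^4v^4)\ \text{ to }Q.$$

Since $\sum c_R=-5$, $\sum c_RR^2=-6$ and $\sum c_RR^4=0$, on $U$ we have

$$\mathbf N_1=\big(Au,\ (A+96\varepsilon w^3)v,\ Az\big),\qquad Q_1=A-\varepsilon w^2(10w^2+288v^2). \tag{6}$$

One step thus multiplies $v/u$ by $1+96\varepsilon w^3/A$. The weights of the points on the third axis have no influence on this factor.

### 3.4 The Orbit

We construct a curve $\mathbf y(\tau)$, defined for large real $\tau$, whose values at the integers will be the iterates. Write $\varphi^+(\tau)=\varphi(\tau+1)$.

For $a\ge0$, let $S_a$ be the usual class of smooth functions, defined for large $\tau$, with $\varphi^{(r)}(\tau)=O(\tau^{-a-r})$ for every $r\ge0$. The product rule, the chain rule and the mean value theorem give the following facts.

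- $S_a$ is a vector space, $S_aS_b\subset S_{a+b}$, and $S_a\subset S_b$ for $a\ge b$.
- A smooth function of finitely many members of $S_0$ is in $S_0$, provided that their values stay in a compact subset of its open domain.
- If $\varphi\in S_a$, then $\varphi^+$ and $\tau\varphi'$ are in $S_a$, and $\varphi^+-\varphi\in S_{a+1}$. Also $(\log\tau)^2\varphi\in S_b$ for $0\le b<a$.
- The functions $\sin\log\tau$ and $1/\log\tau$ are in $S_0$.

Define

$$w(\tau)=\tau^{-1/3}\sin\log\tau,\qquad z(\tau)=z_*+\frac1{\log\tau},\qquad p(\tau)=\log\Big(1+\frac{96\varepsilon w^3}{A(\rho_*+w)}\Big). \tag{7}$$

Then $w\in S_{1/3}$, and $p$ is $w^3$ times a smooth function of $w$. Hence $p\in S_1$ and, with $\kappa=96/A(\rho_*)$,

$$p(\tau)=\kappa\varepsilon\,\tau^{-1}\sin^3(\log\tau)+O(\tau^{-4/3}).$$

Next define $s(\tau)$, up to an additive constant, by

$$s'(\tau)=-\sum_{m\ge0}p'(\tau+m).$$

Termwise differentiation shows that $s'\in S_1$. Comparing the sum with the integral $p(\tau)=-\int_\tau^\infty p'$, and using $p''=O(\tau^{-3})$, gives $s'=p+O(\tau^{-2})$. Both error terms above are integrable at infinity, so we can choose the constant to obtain

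$$s(\tau)=\kappa\varepsilon\int_0^{\log\tau}\sin^3\lambda\,d\lambda+o(1). \tag{8}$$

The integral is a $2\pi$-periodic function of $\log\tau$ with range $[0,4/3]$. In particular, $s\in S_0$. The function $s^+-s-p$ has zero derivative and tends to zero, so

$$s^+=s+p. \tag{9}$$

Let $\mathbf y(\tau)=(u,v,z)$ be the point with

$$u=\sqrt{\frac{\rho_*+w-z^2}{1+4e^{2s}}},\qquad v=2e^su. \tag{10}$$

Then $\|\mathbf y(\tau)\|^2=\rho_*+w(\tau)$, in agreement with the earlier meaning of $w$. The functions $u$, $1/u$, $v$ and $z$ belong to $S_0$.

Since $\log j\to\infty$ with increments tending to zero, (8) shows that the accumulation points of $\{\mathbf y(j)\}$ form the arc

$$\Gamma=\Big\{\mathbf y:\ \rho=\rho_*,\ \ z=z_*,\ \ u>0,\ \ 2\le v/u\le2e^{4\kappa\varepsilon/3}\Big\}.$$

This arc shrinks to $\mathbf y_*$ as $\varepsilon\to0$. Fix $\varepsilon>0$ so small that $g_1$ is admissible and $\Gamma\subset U$. Then $\mathbf y(\tau)\in U$ for all large $\tau$.

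### 3.5 Fitting the Profile to the Orbit

Evaluate $A$, $\mathbf N_1$ and $Q_1$ at $\mathbf y(\tau)$, and put $q=Au/u^+>0$. By (7), (9) and (10),

$$Au=qu^+,\qquad (A+96\varepsilon w^3)v=Ae^pv=2e^{s^+}Au=qv^+. \tag{11}$$

The first two coordinates of $\mathbf N_1$ are therefore already those of $q\mathbf y^+$. To correct the third coordinate and the denominator, we give the points $\pm\sqrt2\,\mathbf e_3$ additional weights $\alpha_\pm(\tau)$, determined by

$$
\begin{aligned}
\alpha_++\alpha_-&=q-Q_1=\frac{A\,(u-u^+)}{u^+}+\varepsilon w^2(10w^2+288v^2),\\
\sqrt2\,(\alpha_+-\alpha_-)&=qz^+-Az=\frac{A\,[\,u(z^+-z)+z(u-u^+)\,]}{u^+}.
\end{aligned} \tag{12}
$$

Since $u^+-u$ and $z^+-z$ are in $S_1$, and $w^2\in S_{2/3}$, we have $\alpha_\pm\in S_{2/3}$.

It remains to realize these weights by a smooth change of $g_1$. The squared distances to the two points are

$$t_\pm(\tau)=\|\mathbf y(\tau)\mp\sqrt2\,\mathbf e_3\|^2=t_\pm^*+w(\tau)\mp\frac{2\sqrt2}{\log\tau},$$

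where $t_\pm^*=\|\mathbf y_*\mp\sqrt2\,\mathbf e_3\|^2$. Differentiating,

$$\tau(\log\tau)^2\,t_\pm'(\tau)=\pm2\sqrt2+\tau(\log\tau)^2w'(\tau), \tag{13}$$

and the last term is in $S_{1/4}$. Hence $t_\pm$ maps a half-line diffeomorphically onto an open interval with endpoint $t_\pm^*$. Define $b_\pm$ on this interval by

$$b_\pm(t_\pm(\tau))=\alpha_\pm(\tau),$$

and set $b_\pm=0$ at $t_\pm^*$ and on its other side.

By (13), differentiation with respect to $t_\pm$ is the operator

$$\psi_\pm(\tau)\,(\log\tau)^2\,\tau\frac{d}{d\tau},\qquad \psi_\pm\in S_0.$$

It maps $S_a$ into $S_b$ whenever $0\le b<a$. Starting from $\alpha_\pm\in S_{2/3}$, we conclude that $b_\pm^{(r)}(t_\pm(\tau))\in S_{1/2}$ for every $r\ge0$. All derivatives of $b_\pm$ therefore tend to zero at $t^*_\pm$. It follows that $b_\pm$ is $C^\infty$ near $t_\pm^*$, with $b_\pm(t_\pm^*)=b_\pm'(t_\pm^*)=0$.

Take a smooth $\chi$ with values in $[0,1]$, supported in $[-1,1]$ and equal to one near zero. Put

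$$g(t)=g_1(t)+\sum_\pm\chi\Big(\frac{t-t_\pm^*}{\eta}\Big)\,b_\pm(t). \tag{14}$$

By the mean value theorem, the derivative of each added term is bounded by

$$(1+\max|\chi'|)\max_{|t-t_\pm^*|\le\eta}|b_\pm'(t)|,$$

which tends to zero with $\eta$. Fix $\eta>0$ so small that $g$ is admissible and each added term is supported in the interval $I_i$ of its data point.

For all large $\tau$ we have $\mathbf y(\tau)\in U$, and the respective cutoffs in (14) equal one at $t_\pm(\tau)$. By (6), (11) and (12), at the point $\mathbf y(\tau)$,

$$\mathbf N=\mathbf N_1+\sqrt2\,(\alpha_+-\alpha_-)\,\mathbf e_3=q\,\mathbf y^+,\qquad Q=Q_1+\alpha_++\alpha_-=q.$$

Thus $T(\mathbf y(\tau))=\mathbf y(\tau+1)$ exactly. For a large integer $J$, the sequence $\mathbf y_j=\mathbf y(J+j)$ is a mean shift sequence. It has $f(\mathbf y_1)>0$, and its set of accumulation points is $\Gamma$. This proves Theorem 3. ∎

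## 4 Semiparametric Scale Selection

The scale selection result, labeled Theorem 1 in [6], does not depend on the Claim and is correct away from the mean. The proof below is the standard Gaussian computation underlying the one in [6], carried out directly on the weighted mean.

**Theorem 4** *Let the data be independent samples from $N(\boldsymbol\mu,\sigma^2\mathbf I)$, and use the normal kernel with fixed bandwidth $h$. At each $\mathbf x\ne\boldsymbol\mu$, the vector $T(\mathbf x)-\mathbf x$ has an almost sure limit $\mathbf M_h$ as $n\to\infty$, and $\|\mathbf M_h\|/h$ has its unique maximum at $h=\sigma$.*

**Proof** By the law of large numbers, $T(\mathbf x)$ tends to the mean of the density proportional to

$$\exp\Big(-\frac{\|\mathbf y-\boldsymbol\mu\|^2}{2\sigma^2}-\frac{\|\mathbf y-\mathbf x\|^2}{2h^2}\Big).$$

This density is normal with mean $(h^2\boldsymbol\mu+\sigma^2\mathbf x)/(h^2+\sigma^2)$. Hence $\|\mathbf M_h\|/h=\|\boldsymbol\mu-\mathbf x\|/(h+\sigma^2/h)$. The denominator is at least $2\sigma$, with equality only at $h=\sigma$. ∎

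## 5 Discussion

Convexity and monotonicity of the profile do not force convergence, even for a $C^\infty$ kernel. By Theorem 2, the profile of Theorem 3 cannot be piecewise analytic, so the kernels in common use are safe.

Compact support plays no role in the example. The values of $g$ beyond $7/2$ are never used, so giving $g$ an exponential tail produces a profile that is strictly decreasing and strictly convex everywhere.

Because its bandwidths are equal, the example also refutes the fixed bandwidth statement of [5]. Equal bandwidths are what the square root law of [6] returns when the pilot estimate is constant on the data. This happens, for instance, when the support radius of the pilot kernel is smaller than the spacing of the points. We have not matched the example to a particular plug-in rule. Neither the convergence statement of [6] nor its argument uses one.

Theorem 3 provides one curve of bad starting points and says nothing about typical ones. Its construction needs three dimensions: one along the arc and two in which to steer. We do not know whether the Claim holds for $d=2$.

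## APPENDIX

### Proof of Theorem 1

Put $m=f(\mathbf y_1)/\sum_ih_i^{-d}>0$, and let $\bar t$ be the largest $t$ with $k(t)\ge m$. Convexity gives

$$k(t')-k(t)\ge g(t)\,(t-t')\qquad(t,t'\ge0). \tag{A.1}$$

Since $k$ tends to zero, (A.1) with $t=\bar t$ forces $g(\bar t)>0$. If $f(\mathbf y)\ge f(\mathbf y_1)$, then some $t_i(\mathbf y)$ is at most $\bar t$. Hence

$$Q(\mathbf y)\ge c:=g(\bar t)\min_ih_i^{-d-2}>0.$$

For such a $\mathbf y$, the point $\mathbf y'=T(\mathbf y)$ is the mean of the data with weights $a_i(\mathbf y)$, so (A.1) yields

$$f(\mathbf y')-f(\mathbf y)\ge\sum_ia_i(\mathbf y)\big(\|\mathbf y-\mathbf x_i\|^2-\|\mathbf y'-\mathbf x_i\|^2\big)=Q(\mathbf y)\|\mathbf y'-\mathbf y\|^2.$$

By induction, all iterates are defined and

$$f(\mathbf y_{j+1})-f(\mathbf y_j)\ge c\,\|\mathbf y_{j+1}-\mathbf y_j\|^2. \tag{A.2}$$

Since $f$ is bounded, (a) follows.

For $j\ge2$ the iterates lie in the convex hull of the data, so $\Omega$ is nonempty and compact. Suppose that $\Omega$ splits into two nonempty compact sets at distance $\delta>0$. The steps tend to zero, so infinitely many iterates lie at distance at least $\delta/3$ from both sets. They have an accumulation point outside $\Omega$, which is impossible. Thus $\Omega$ is connected.

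Let $\mathbf y\in\Omega$ be a point at which no $t_i$ is at a kink. Then $Q(\mathbf y)\ge c$ and $T$ is continuous at $\mathbf y$. Since the steps tend to zero, $T(\mathbf y)=\mathbf y$. With (3), this proves (b). The second assertion of (c) follows, because $f\ge f(\mathbf y_1)>0$ on $\Omega$.

Finally, let $d=1$ and suppose that $\Omega$ is a nondegenerate interval. It contains an open interval that avoids the finitely many points where some $t_i$ is at a kink. Every point of this open interval is fixed by $T$, and some iterate lies in it. The sequence is then eventually constant, a contradiction. ∎

### Proof of Theorem 2

We use the Łojasiewicz gradient inequality [10] (see also [1]): *if $F$ is real analytic near $\mathbf y^*$, there are $\theta\in(0,1)$ and $C>0$ such that $|F(\mathbf y)-F(\mathbf y^*)|^\theta\le C\|\nabla F(\mathbf y)\|$ near $\mathbf y^*$.*

Fix $\mathbf y^*\in\Omega$. Put $D_j=f(\mathbf y^*)-f(\mathbf y_j)$, which decreases to zero, and $\delta_j=\|\mathbf y_{j+1}-\mathbf y_j\|$.

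In the $i$-th term of (1), replace $k$ by one of the analytic pieces whose interval contains $t_i(\mathbf y^*)$. Doing this for all $i$ produces at most $2^n$ functions $F$, each analytic near $\mathbf y^*$ and satisfying $F(\mathbf y^*)=f(\mathbf y^*)$. If $\mathbf y_j$ is close enough to $\mathbf y^*$, then one of these functions satisfies

$$F(\mathbf y_j)=f(\mathbf y_j),\qquad \nabla F(\mathbf y_j)=2Q(\mathbf y_j)(\mathbf y_{j+1}-\mathbf y_j).$$

At a kink, we choose the piece whose derivative was used to define $g$.

The function $Q$ is bounded. Applying the Łojasiewicz inequality to each $F$ and taking the largest exponent, we obtain $r,C>0$ and $\theta\in(0,1)$ such that $D_j^\theta\le C\delta_j$ whenever $\|\mathbf y_j-\mathbf y^*\|<r$.

For such a $j$ with $\delta_j>0$, (A.2) gives $D_j>0$. Concavity of $D\mapsto D^{1-\theta}$ and (A.2) then give

$$D_j^{1-\theta}-D_{j+1}^{1-\theta}\ge(1-\theta)\frac{D_j-D_{j+1}}{D_j^\theta}\ge\gamma\,\delta_j,\qquad\gamma=\frac{(1-\theta)c}{C}. \tag{A.3}$$

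The inequality between the outer terms is trivial when $\delta_j=0$.

Choose $J$ with $\|\mathbf y_J-\mathbf y^*\|+D_J^{1-\theta}/\gamma<r$. Summing (A.3) shows inductively that all later iterates stay within distance $r$ of $\mathbf y^*$, and that $\sum_{j\ge J}\delta_j\le D_J^{1-\theta}/\gamma$. ∎
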